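\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}^*}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Thresholds for the Oracle Cost of\\ an Inexact Proximal Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many oracle calls are needed to run Zhu's inexact proximal Newton method for minimizing \(f+g\) with the best possible inner solver. Here \(f\) has Lipschitz gradient and Hessian, and the convex function \(g\) is available only through a proximal oracle. The method solves its subproblems to a relative accuracy of order \(\|\cG(x_k)\|^\delta\), where \(\cG\) is the KKT residual mapping. For \(\delta\in(0,1]\), the worst-case cost of reaching \(\|\cG(x_k)\|\le\epsilon\) is \(\Theta(\epsilon^{-2}\log(1/\epsilon))\). It is \(\Theta(\log^2(1/\epsilon))\) if the iterates approach an isolated stationary point at which the subdifferential is metrically subregular. Under metric \(q\)-subregularity with \(q>1\) at such a point, the cost jumps from \(\Theta(\log\log(1/\epsilon))\) to \(\Theta(\log(1/\epsilon))\) as soon as \(\delta\) exceeds \(q-1\). The threshold moves to \((q-1)/2\) if stationary points need not be isolated. At isolated points it moves to \(q^2-1\) for a local unit-step variant that uses only a residual test. The lower bounds use quadratic \(f\) in dimension two or three, and they hold for randomized inner solvers with unlimited memory.
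\end{abstract}

\section{Introduction}\label{sec:intro}
We study the work needed to apply a proximal Newton method to the problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}\varphi(x):=f(x)+g(x),
\end{equation}
where \(f\) is smooth and possibly nonconvex, and \(g\) is convex. We write \(\varphi_*\) for the optimal value, \(\partial\varphi=\nabla f+\partial g\) for the subdifferential, and \(\cS\) for the set of stationary points. These points are the zeros of the KKT residual mapping \(\cG(x)=x-\prox_g(x-\nabla f(x))\).

A step of the proximal gradient method costs one evaluation of a proximal mapping of \(g\). A proximal Newton step minimizes the sum of \(g\) and a quadratic model of \(f\), so it needs an inner solver and an accuracy criterion. To obtain fast local convergence, the relative tolerance is usually driven to zero. Criteria of this kind, expressed through the proximal residual of the subproblem, are used in \cite{LSS14,YZS19,MYZZ23} for convex \(f\) and in \cite{LPWY,LW26} for nonconvex \(f\). Zhu~\cite{Z24} proposed a method with a single criterion: the model must have a subgradient of norm at most a multiple of \(\|\cG(x_k)\|^\delta\) times the step length. The results in \cite{Z24} are an \(\mathcal O(\epsilon^{-2})\) bound on the number of outer iterations, and local convergence of order \(q\) under metric \(q\)-subregularity with \(q>1\). Both are stated for all \(\delta\in[0,1]\), and neither counts inner work.

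In \cite{Z24} the subregularity condition is imposed on \(\cG\). Lee and Wright~\cite{LW26} observed that such a condition with \(q>1\) holds only in trivial cases, because \(\cG\) is Lipschitz continuous. We therefore impose it on \(\partial\varphi\), as in \cite{MO15}. This version is weaker \cite[Lemma~2.1]{LPWY}, and it is the one under which Luque~\cite{L84} obtained order \(q\) for the proximal point method. Lemma~\ref{lem:outer} shows that the residuals of Zhu's method still converge with order \(q\).

Earlier work on the inner cost gives upper bounds. Scheinberg and Tang~\cite{ST16} analyzed a coordinate descent inner solver. Lee and Wright~\cite{LW19} showed that a fixed relative accuracy suffices for global rates. Becker, Fadili and Ochs~\cite{BFO19} reduced subproblems with diagonal plus low-rank matrices to low-dimensional root finding. Lower bounds with proximal oracles, such as \cite{WS16} for convex problems and the \(\Omega(\epsilon^{-2})\) bound of \cite{Bar26} for nonconvex ones, concern the cost of solving the problem itself. They leave open whether a better inner solver, or the reuse of information from earlier subproblems, could make a vanishing tolerance free. We show that this is impossible in general, and we find the values of \(\delta\) for which higher-order subregularity makes it possible. The following conditions are in force throughout.

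\begin{assumption}\label{as:basic}
\begin{itemize}
\item[(i)] \(f\in C^2(\R^n)\), \(\nabla f\) is \(L\)-Lipschitz, and \(\nabla^2f\) is \(L_C\)-Lipschitz.
\item[(ii)] \(g\) is proper, closed and convex, and \(\varphi\) has bounded level sets.
\end{itemize}
\end{assumption}

We prove the following results for \(\delta\in(0,1]\); see also Table~\ref{tab:results}.
\begin{enumerate}
\item[(a)] In the worst case, every implementation of the method needs \(\Omega(\epsilon^{-2}\log(1/\epsilon))\) oracle calls, and \(\Omega(\log^2(1/\epsilon))\) calls on strongly convex problems. Both bounds are attained. Warm starts therefore cannot remove the logarithmic overhead of the criterion, even in the plane.
\item[(b)] Under \(q\)-subregularity with \(q>1\) at an isolated stationary point, the cost is \(\Theta(\log\log(1/\epsilon))\) for \(\delta\le q-1\) and \(\Theta(\log(1/\epsilon))\) for \(\delta>q-1\). Beyond the threshold, meeting the criterion is exponentially more expensive than solving the problem.
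\item[(c)] Without isolation the threshold is \((q-1)/2\). We do not decide the boundary value itself.
\item[(d)] At isolated points, the local unit-step iteration with a residual test and no descent test has the larger threshold \(q^2-1\). The upper bound spends the tolerance of each subproblem on making the next one easy.
\end{enumerate}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\caption{Worst-case number of oracle calls with the best inner solver.}\label{tab:results}
\begin{tabular}{|l|c|l|}\hline
Setting & \(\delta=0\) & \(\delta\in(0,1]\)\\\hline
No subregularity & \(\mathcal O(\epsilon^{-2})\) & \(\Theta(\epsilon^{-2}\log\frac1\epsilon)\)\\\hline
\(q=1\), isolated & \(\mathcal O(\log\frac1\epsilon)\) & \(\Theta(\log^2\frac1\epsilon)\)\\\hline
\(q>1\), isolated & \(\mathcal O(\log\log\frac1\epsilon)\) & \(\Theta(\log\log\frac1\epsilon)\) if \(\delta\le q-1\)\\
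 & & \(\Theta(\log\frac1\epsilon)\) if \(\delta>q-1\)\\\hline
\(q>1\), not necessarily isolated & \(\mathcal O(\log\log\frac1\epsilon)\) & \(\Theta(\log\log\frac1\epsilon)\) if \(\delta<(q-1)/2\)\\
 & & \(\Theta(\log\frac1\epsilon)\) if \(\delta>(q-1)/2\)\\\hline
\(q>1\), isolated, residual test & -- & \(\mathcal O(\log\log\frac1\epsilon)\) if \(\delta\le q^2-1\)\\
(local, unit steps) & & \(\Theta(\log\frac1\epsilon)\) if \(\delta>q^2-1\)\\\hline
\end{tabular}
\end{table}

Hiding a minimizer in nested sets goes back to Nemirovsky and Yudin~\cite{NY83}, and our count of exposed digits follows the string-guessing argument of Braun, Guzm\'an and Pokutta~\cite{BGP17}. The new part is to place independent hidden minimizers along the whole trajectory, at scales compatible with subregularity, and to force the method through all of them. A condition of the form \(q>1+\delta\) also appears in \cite{LPWY}, as a sufficient condition for convergence of a related outer iteration.

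Section~\ref{sec:method} describes the method and the oracle and proves the basic upper bounds. Section~\ref{sec:lower} proves the matching lower bounds. Sections~\ref{sec:noniso} and~\ref{sec:res} treat nonisolated stationary points and the residual test, and Section~\ref{sec:con} concludes.

\section{The method and its oracle cost}\label{sec:method}
We write \(\B(x,r)\) for the closed Euclidean ball, \([a]_+=\max\{a,0\}\) and \(\log_+a=[\log a]_+\). The letter \(C\) denotes positive constants that do not depend on \(k\) or \(\epsilon\) and may change from line to line. The notation \(a\asymp b\) means \(C^{-1}b\le a\le Cb\).

\subsection{The method and the oracle}
Fix \(c>0\), \(0<\mu_2\le\mu_1\le1\) and \(\delta\in[0,1]\). Put
\begin{gather*}
\sigma(x)=\min\{1,\|\cG(x)\|^\delta\},\qquad
\lambda(x)=[-\lambda_{\min}(\nabla^2f(x))]_++c+\mu_1\sigma(x),\\
H(x)=\nabla^2f(x)+\lambda(x)I.
\end{gather*}
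With \(M=2L+c+1\) we have \(cI\preceq H(x)\preceq MI\) and \(c\le\lambda(x)\le M\). The model at \(x\) is
\[
Q_x(y)=f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12(y-x)^\top H(x)(y-x)+g(y),
\]
and \(p(x)\) denotes its minimizer. Algorithm~\ref{alg:pn} is Algorithm~1 of \cite{Z24}, with the matrix used in the local analysis there.

\begin{algorithm}[ht]
\caption{The inexact proximal Newton method of \cite{Z24}.}\label{alg:pn}
\begin{algorithmic}[1]
\REQUIRE \(x_0\in\operatorname{dom}g\), \(\tau\in(0,c)\), \(\theta\in(0,1)\).
\FOR{\(k=0,1,\dots\)}
\STATE Evaluate \(\cG(x_k)\), and stop if it is zero.
\STATE Find \(\hat x_k=x_k+d_k\) with
\begin{equation}\label{eq:test}
\dist(0,\partial Q_{x_k}(\hat x_k))\le\tfrac{\mu_2}{2}\sigma(x_k)\|d_k\|.
\end{equation}
\STATE Put \(x_{k+1}=x_k+\alpha_kd_k\), where \(\alpha_k\) is the largest \(\alpha\in\{1,\theta,\theta^2,\dots\}\) with \(\varphi(x_k+\alpha d_k)\le\varphi(x_k)-\frac\tau2\alpha\|d_k\|^2\).
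\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{definition}
A \emph{call} is a pair \((y,t)\in\R^n\times[0,\infty)\). The oracle returns the point \(\prox_{tg}(y)\), read as \(y\) if \(t=0\), and the germ of \(g\) at that point. An \emph{implementation} is a possibly randomized procedure that produces iterates obeying Algorithm~\ref{alg:pn}. It knows \(f\), has unlimited memory and computing power, and learns about \(g\) only through calls. Step~2 counts as one call. We denote by \(N(\epsilon)\) the number of calls made until the first iterate with \(\|\cG(x_k)\|\le\epsilon\) has been produced.
\end{definition}

The germ comprises all information shared by the convex functions that agree with \(g\) near the returned point. It includes the value and subdifferential of \(g\) there, and the generalized Jacobian of \(\prox_{tg}\) at \(y\). The lower bounds therefore cover semismooth Newton inner solvers. The upper bounds use only proximal points and function values.

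\subsection{Upper bounds}
We use three facts from \cite[Lemmas~3 and~4, Theorem~1]{Z24}. The step sizes \(\alpha_k\) are bounded away from zero, so Step~4 makes \(\mathcal O(1)\) calls. All cluster points are stationary. Finally,
\begin{equation}\label{eq:descent}
\|\cG(x_k)\|\le C\|d_k\|,\qquad \|d_k\|^2\le C(\varphi(x_k)-\varphi(x_{k+1})).
\end{equation}
The constants depend only on \(L\) and the parameters. In particular \(d_k\to0\) and \(\cG(x_k)\to0\). Note also that \(\cG\) is \((2+L)\)-Lipschitz. We may assume that the run is infinite, since otherwise \(N(\epsilon)\) is bounded. The local results use the following condition.

\begin{assumption}\label{as:sub}
The iterates have a cluster point \(\bar x\) at which \(\partial\varphi\) is metrically \(q\)-subregular: for some \(\kappa>0\) and all \(x\) near \(\bar x\),
\[
\dist(x,\cS)\le\kappa\dist(0,\partial\varphi(x))^q.
\]
We call \(\bar x\) \emph{isolated} if it is an isolated point of \(\cS\).
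\end{assumption}

The first lemma is a standard comparison of residuals; see \cite{TY09}.

\begin{lemma}\label{lem:compare}
Let \(x,v\in\R^n\) and \(cI\preceq H\preceq MI\). Let \(p\) minimize \(\langle v,y\rangle+\frac12(y-x)^\top H(y-x)+g(y)\), and put \(R=x-\prox_g(x-v)\). Then
\[
\|R\|\le(1+M)\|p-x\|,\qquad c\|p-x\|\le(1+M)\|R\|.
\]
In particular \(\|p(x)-x\|\asymp\|\cG(x)\|\).
\end{lemma}
\begin{proof}
Put \(d=p-x\). We have \(R-v\in\partial g(x-R)\) and \(-v-Hd\in\partial g(x+d)\). Monotonicity gives \(\|R\|^2+d^\top Hd\le-\langle R,(I+H)d\rangle\le(1+M)\|R\|\|d\|\), which implies both bounds.
\end{proof}

If \(w\in\partial Q_x(y)\), then \(\xi=w+\nabla f(y)-\nabla f(x)-H(x)(y-x)\) belongs to \(\partial\varphi(y)\) and satisfies
\begin{equation}\label{eq:transfer}
\|\xi\|\le\|w\|+(L+M)\|y-x\|,\qquad \|\xi-w-\lambda(x)(x-y)\|\le\tfrac{L_C}2\|y-x\|^2.
\end{equation}
Our basic inner solver is the proximal gradient method on \(Q_x\):
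\begin{equation}\label{eq:inner}
\begin{aligned}
y_{j+1}&=\prox_{g/M}\bigl(y_j-M^{-1}(\nabla f(x)+H(x)(y_j-x))\bigr),\\
w_{j+1}&=(MI-H(x))(y_j-y_{j+1}).
\end{aligned}
\end{equation}
It stops at the first \(j\ge1\) with \(\|w_j\|\le\frac{\mu_2}2\sigma(x)\|y_j-x\|\). Put \(\rho=1-c/M\).

\begin{lemma}\label{lem:inner}
Let \(\cG(x)\ne0\) and \(p=p(x)\). Then \(w_{j+1}\in\partial Q_x(y_{j+1})\), \(\|y_{j+1}-p\|\le\rho\|y_j-p\|\) and \(\|w_{j+1}\|\le2M\|y_j-p\|\). If \(\|y_0-p\|\le\|x-p\|\), then \(\|y_j-x\|\le2\|p-x\|\) for all \(j\), and the solver stops after at most
\begin{equation}\label{eq:innercount}
C\Bigl(1+\log_+\frac{\|y_1-p\|}{\sigma(x)\|\cG(x)\|}\Bigr)
\end{equation}
steps.
\end{lemma}
\begin{proof}
The inclusion is the optimality condition for \(y_{j+1}\). The iteration map fixes \(p\) and is \(\rho\)-Lipschitz, which gives the next two bounds. If \(\|y_0-p\|\le\|x-p\|\), it follows that \((1-\rho)\|p-x\|\le\|y_j-x\|\le2\|p-x\|\) for \(j\ge1\). Now combine \(\|w_{j+1}\|\le2M\rho^{j-1}\|y_1-p\|\) with Lemma~\ref{lem:compare}.
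\end{proof}

\begin{lemma}\label{lem:outer}
We have \(\alpha_k=1\) whenever \(L_C\|d_k\|\le3c\). Suppose further that Assumption~\ref{as:sub} holds and that \(\|d_k\|\le2\|p(x_k)-x_k\|\) for all large \(k\).
\begin{enumerate}
\item[(a)] If \(q>1\), then \(x_k\to\bar x\) and \(\|\cG(x_{k+1})\|\le C\|\cG(x_k)\|^q\) for all large \(k\).
\item[(b)] If \(q=1\) and \(\bar x\) is isolated, then \(\cG(x_k)\to0\) R-linearly.
\end{enumerate}
\end{lemma}
\begin{proof}
Let \(w\in\partial Q_{x_k}(\hat x_k)\) attain the distance in \eqref{eq:test}. Convexity of \(g\) and Taylor's formula give
\begin{align*}
\varphi(\hat x_k)-\varphi(x_k)&\le\langle w,d_k\rangle-\tfrac12d_k^\top H(x_k)d_k-\tfrac12\lambda(x_k)\|d_k\|^2+\tfrac{L_C}6\|d_k\|^3\\
&\le-c\|d_k\|^2+\tfrac{L_C}6\|d_k\|^3.
\end{align*}
This proves the first claim. For large \(k\) we thus have \(x_{k+1}=\hat x_k\). By \eqref{eq:transfer}, there is \(\xi_k\in\partial\varphi(x_{k+1})\) with \(\|\xi_k\|\le C\|d_k\|\le C\|\cG(x_k)\|\).

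(a) If \(k\) is large and \(x_k\) lies in a suitable fixed neighborhood of \(\bar x\), then
\[
\|\cG(x_{k+1})\|\le(2+L)\dist(x_{k+1},\cS)\le C\|\cG(x_k)\|^q\le\tfrac12\|\cG(x_k)\|.
\]
The path length from such an \(x_k\) up to the first exit from the neighborhood is at most \(C\|\cG(x_k)\|\). Starting from a late iterate close to \(\bar x\), we see that there is no exit and that the sequence converges. Its limit is the cluster point \(\bar x\).

(b) The sequence is bounded and its steps tend to zero, so its cluster set is connected. Hence \(x_k\to\bar x\). Since \(\varphi+\frac L2\|\cdot\|^2\) is closed and convex, subregularity and \eqref{eq:descent} give
\[
0\le\varphi(x_{k+1})-\varphi(\bar x)\le\|\xi_k\|\|x_{k+1}-\bar x\|+\tfrac L2\|x_{k+1}-\bar x\|^2\le C(\varphi(x_k)-\varphi(x_{k+1})).
\]
So the values converge linearly, and \eqref{eq:descent} yields the claim.
\end{proof}

\begin{theorem}\label{th:upper}
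Let \(\delta\in[0,1]\), and implement Step~3 by \eqref{eq:inner} with \(y_0=x_k\).
\begin{enumerate}
\item[(a)] For \(\epsilon\in(0,1)\), \(N(\epsilon)\le C\bigl(1+(\varphi(x_0)-\varphi_*)\epsilon^{-2}\bigr)\bigl(1+\delta\log\frac1\epsilon\bigr)\), where \(C\) depends only on \(L\) and the parameters.
\end{enumerate}
Under Assumption~\ref{as:sub}, the following hold as \(\epsilon\to0\), with constants that depend on the problem.
\begin{enumerate}
\item[(b)] If \(q=1\) and \(\bar x\) is isolated, then \(N(\epsilon)=\mathcal O(\log\frac1\epsilon+\delta\log^2\frac1\epsilon)\).
\item[(c)] If \(q>1\), then \(N(\epsilon)=\mathcal O(\log\log\frac1\epsilon+\delta\log\frac1\epsilon)\).
\item[(d)] If \(q>1\), \(\bar x\) is isolated and \(\delta\le q-1\), then \(N(\epsilon)=\mathcal O(\log\log\frac1\epsilon)\).
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:compare} and~\ref{lem:inner}, iteration \(k\) makes at most \(C(1+\delta\log_+(1/\|\cG(x_k)\|))\) calls. Only iterations with \(\|\cG(x_k)\|>\epsilon\) are counted. Thus (a) follows from \eqref{eq:descent}, and (b) from Lemma~\ref{lem:outer}(b). If \(q>1\), the numbers \(\log(1/\|\cG(x_k)\|)\) eventually grow at least geometrically. So \(\mathcal O(\log\log\frac1\epsilon)\) of them lie below \(\log\frac1\epsilon\), and their sum is \(\mathcal O(\log\frac1\epsilon)\). This proves (c).

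For (d), let \(x\) be near \(\bar x\) and \(y_0=x\). By \eqref{eq:transfer}, \(\varphi\) has subgradients of norm at most \(C\|\cG(x)\|\) at both \(y_1\) and \(p(x)\). Since \(\bar x\) is isolated,
\begin{equation}\label{eq:close}
\|y_1-\bar x\|+\|p(x)-\bar x\|\le C\|\cG(x)\|^q.
\end{equation}
Hence \eqref{eq:innercount} is bounded when \(1+\delta\le q\).
\end{proof}

\section{Lower bounds for every inner solver}\label{sec:lower}
From now on \(\delta\in(0,1]\). In all hard instances \(n\in\{2,3\}\) and \(f(x)=\frac12x^\top Ax\), where \(A\) is diagonal, \(\|A\|\le2\) and \(A_{22}=A_{11}+1\). We take \(L=2\) and \(L_C=0\), so every step is a unit step by Lemma~\ref{lem:outer}. Put
\begin{gather*}
\lambda_0=c+[-\lambda_{\min}(A)]_+,\qquad H=A+\lambda_0I,\qquad h=H_{11},\\
F_x(y)=g(y)+\tfrac12y^\top Hy-\lambda_0\langle x,y\rangle.
\end{gather*}
Up to a constant, \(F_x\) is the model \(Q_x\) with \(H(x)=H+\mu_1\sigma(x)I\) replaced by \(H\). Let \(P(x)\) be its minimizer. Lemma~\ref{lem:compare} gives \(\|\cG(x)\|\asymp\|P(x)-x\|\), with constants that depend only on \(c\).

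\subsection{Hiding the solutions of the subproblems}
We first show that a sharp minimum of \(F_{x_k}\) leaves the implementation no choice.

\begin{lemma}\label{lem:force}
Put \(\beta=3(1+M)\). There is \(\bar e>0\), depending only on \(c\) and \(\delta\), with the following property. If \(\B(0,\varrho)\subseteq\partial F_{x_k}(z)\), \(\|z-x_k\|\le\bar e\) and \(\beta\|z-x_k\|^{1+\delta}<\varrho\), then \(x_{k+1}=z\).
\end{lemma}
\begin{proof}
We have \(z=P(x_k)\), so \(\sigma(x_k)\le(1+M)\|z-x_k\|^\delta\). By \eqref{eq:test}, some \(w\in\partial F_{x_k}(x_{k+1})\) has \(\|w\|\le\frac32\sigma(x_k)\|d_k\|\). For small \(\bar e\), strong convexity gives \(\|x_{k+1}-z\|\le\|w\|/c\le\|d_k\|/2\). Thus \(\|d_k\|\le2\|z-x_k\|\), and so \(\|w\|<\varrho\). But monotonicity gives \(\langle w,x_{k+1}-z\rangle\ge\varrho\|x_{k+1}-z\|\). Hence \(x_{k+1}=z\).
\end{proof}

Identify \(\R^2\) with the plane of the first two coordinates, and let \(\pi\) be the orthogonal projection onto it. For \(n=2\), let \(|\cdot|=\|\cdot\|\). For \(n=3\), let \(|w|=(w_1^2+w_2^2+\Lambda w_3^2)^{1/2}\) with a weight \(\Lambda\ge1\). Put \(\vartheta=1/(4h+8)\).

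\begin{definition}
Let \(\gamma>0\), let \(J\ge0\) be an integer, and let \(\omega_1,\dots,\omega_J\in\{(\pm1,\pm1)/\sqrt2\}\) be \emph{digits}. Put
\[
\gamma_j=\vartheta^{2j}\gamma,\qquad u_0=0,\qquad u_{j+1}=u_j+\vartheta\gamma_j\omega_{j+1},\qquad D_j=\{w:|w-u_j|\le\gamma_j\}.
\]
Define \(\psi_j(w)=b_j-\langle Hu_j,w\rangle+\gamma_j|w-u_j|\), where \(b_0=0\) and \(b_{j+1}\) is fixed by \(\psi_{j+1}(u_j)=\psi_j(u_j)+\gamma_j^2/2\). The convex function \(\Psi=\max_{0\le j\le J}\psi_j\) is a \emph{nest} of size \(\gamma\) and depth \(J\).
\end{definition}

\begin{lemma}\label{lem:nest}
A nest has the following properties.
\begin{enumerate}
\item[(a)] \(D_0\supseteq\dots\supseteq D_J\). Outside \(D_j\) we have \(\Psi=\max_{i\le j}\psi_i\), which depends only on the first \(j\) digits. Near \(D_j\) we have \(\Psi=\max_{i\ge j}\psi_i\).
\item[(b)] If \(w\in D_j\) and \(\xi\in\partial\Psi(w)\), then \(\|\pi\xi+Hu_j\|\le\gamma_j\).
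\item[(c)] \(\B(0,\gamma_J)\subseteq\partial\Psi(u_J)+Hu_J\).
\end{enumerate}
\end{lemma}
\begin{proof}
Since \((h+1)\vartheta+\vartheta^2\le1/4\), the definitions give
\[
\Bigl|\psi_{j+1}(w)-\psi_j(w)-\tfrac12\gamma_j^2+\gamma_j|w-u_j|\Bigr|\le\tfrac14\gamma_j|w-u_j|.
\]
Thus \(\psi_{j+1}<\psi_j\) outside \(D_j\), and \(\psi_{j+1}>\psi_j\) where \(|w-u_j|<2\gamma_j/5\). The latter set contains \(D_{j+1}\), on which \(|w-u_j|\le2\vartheta\gamma_j\le\gamma_j/4\). Chaining these inequalities proves (a).

By (a), the vector \(\xi\) in (b) is a convex combination of subgradients \(\xi_i\) of the \(\psi_i\) with \(i\ge j\). Each satisfies \(\|\pi\xi_i+Hu_i\|\le\gamma_i\). For \(i>j\) we also have \(\gamma_i+\|H(u_i-u_j)\|\le(\vartheta^2+2(h+1)\vartheta)\gamma_j\le\gamma_j\). This proves (b). Finally, \(\Psi=\psi_J\) near \(u_J\) and \(|\cdot|\ge\|\cdot\|\), which gives (c).
\end{proof}

By (c), \(u_J\) is a sharp minimizer of \(\Psi(w)+\frac12w^\top Hw\). The next lemma shows that it is hard to find, because no scalar step \(t\) matches both eigenvalues \(h\) and \(h+1\). It also shows that the costs of different nests add up.

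\begin{lemma}\label{lem:expose}
Consider finitely many nests, each with a fixed center \(z\), such that the sets \(z+D_0\) are pairwise disjoint. Let all digits be independent and uniform, and collect them in \(\omega\). Let \(g_\omega:\R^n\to\R\) be convex. Suppose that \(g_\omega\) does not depend on \(\omega\) outside the sets \(z+D_0\), and that near each of these sets it equals a fixed affine function plus \(\Psi(\cdot-z)\). Call a nest \emph{solved} once a call has returned a point of \(z+D_J\). Then, for every randomized procedure, the probability that the nests solved by the first \(N\) calls have total depth at least \(W\) is at most \(3^N(2/3)^W\).
\end{lemma}
\begin{proof}
By conditioning on its random seed, we may assume that the procedure is deterministic. Fix a call \((y,t)\), and let \(x(\omega)\) be the returned point. If \(g_{\omega'}=g_\omega\) near \(x(\omega)\), then \(x(\omega')=x(\omega)\) by convexity, and the two answers coincide.

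We claim that whether \(x(\omega)\in z+D_j\) depends only on the first \(j\) digits of this nest. Suppose that \(\omega\) and \(\omega'\) share these digits, with \(x(\omega)\in z+D_j\) and \(x(\omega')\notin z+D_j\). Let \(\omega''\) take the digits of this nest from \(\omega\) and all others from \(\omega'\). By Lemma~\ref{lem:nest}(a), \(g_{\omega''}\) agrees with \(g_\omega\) near \(x(\omega)\) and with \(g_{\omega'}\) near \(x(\omega')\). Hence \(x(\omega)=x(\omega'')=x(\omega')\), a contradiction.

With \(j=0\), the claim says that the call alone determines which set \(z+D_0\), if any, contains the returned point. If there is none, the answer does not depend on \(\omega\). Otherwise let \(j\) be the number of digits of that nest exposed so far, initially zero. As long as \(j<J\) and \(x(\omega)\in z+D_j\), expose the next digit and increase \(j\) by one. When this stops, \(g_\omega\) does not depend on any unexposed digit near \(x(\omega)\). So the answer, and with it the next call, is determined by the exposed digits. By the claim, each decision to expose a digit also depends only on digits already exposed. Each newly exposed digit is therefore uniform given the past.

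Suppose that \(\omega_j\) has just been exposed. The same call exposes a further digit only if \(x(\omega)\in z+D_j\). In that case \(y=x(\omega)+t(v+\xi)\), where \(v\) is the gradient of the fixed affine function and \(\xi\in\partial\Psi(x(\omega)-z)\). Lemma~\ref{lem:nest}(b) then gives
\[
\|\pi(y-z-tv)-(I-tH)u_j\|\le(1+t)\gamma_j.
\]
Since \(u_j=u_{j-1}+\vartheta^{-1}\gamma_j\omega_j\), any two values \(\omega_j,\omega_j'\) with this property satisfy
\[
\|(I-tH)(\omega_j-\omega_j')\|\le2\vartheta(1+t)=\frac{1+t}{2h+4}.
\]
On the other hand,
\[
1+t=(h+2)(1-th)-(h+1)(1-t(h+1)).
\]
So one of the first two diagonal entries of \(I-tH\) has modulus at least \((1+t)/(2h+3)\), and \(\omega_j,\omega_j'\) must agree in that coordinate. At most two of the four values of \(\omega_j\) therefore let the exposure continue.

It follows that the number \(X\) of digits exposed by a call satisfies \(\mathbb P(X>i)\le2^{-i}\), given the past. Hence the conditional expectation of \((3/2)^X\) is at most \(\sum_{i\ge1}(3/4)^i=3\). All digits of a solved nest are exposed, so Markov's inequality finishes the proof.
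\end{proof}

We will use the lemma as follows. Suppose that, before reaching accuracy \(\epsilon\), the iterates must visit the sets \(z+D_J\) of nests of total depth at least \(W\). Adding the call \((x_{k+1},0)\) to each iteration solves these nests and at most doubles the number of calls. Since \(3^{1/4}\cdot2/3<0.9\),
\begin{equation}\label{eq:prob-bound}
\mathbb P\bigl(N(\epsilon)\le W/8\bigr)\le0.9^W.
\end{equation}
Our instances contain infinitely many nests, but for each \(\epsilon\) only a fixed finite family is needed. We apply the lemma after conditioning on the digits of the others.

The next lemma inserts nests into a given convex function.

\begin{lemma}\label{lem:insert}
Let \(g_0:\R^n\to\R\) be convex, with tangent affine function \(T\) at \(z\). Let \(q,K\ge1\) and \(r>0\), and suppose that
\begin{equation}\label{eq:curv}
\tfrac K{4q}|w|^2\le g_0(z+w)-T(z+w)\le\tfrac{3K}2|w|^2\qquad(|w|\le r).
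\end{equation}
Let \(\Psi\) be a nest of size \(\gamma\le r/(32q)\), or a cone \(\gamma|\cdot|\) with slope \(0<\gamma\le Kr/(32q)\). Put \(\chi=T+Kr^2/(16q)+\Psi(\cdot-z)\), and replace \(g_0\) by \(\max\{g_0,\chi\}\) on the ball \(|x-z|\le r\). The resulting function is convex, and it equals \(\chi\) for \(|x-z|\le r/(8q)\). Such insertions can be made simultaneously in countably many pairwise disjoint balls.
\end{lemma}
\begin{proof}
We have \(\Psi\ge0\), and \(\Psi=\gamma r\) for \(|w|=r\). By convexity, \(\Psi\le Kr^2/(32q)\) for \(|w|\le r\). So \eqref{eq:curv} gives \(\chi<g_0\) on the boundary of the ball and \(\chi>g_0\) for \(|x-z|\le r/(8q)\). After finitely many insertions the function is therefore locally convex, hence convex. Countably many insertions give a finite pointwise limit of convex functions.
\end{proof}

A function obtained in this way satisfies the structural hypotheses of Lemma~\ref{lem:expose}, because \(\Psi=\psi_0\) outside \(D_0\) and \(\gamma<r/(8q)\) for a nest.

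\subsection{Global and local lower bounds in the plane}
An \emph{instance} consists of a quadratic \(f\), a point \(x_0\) and a random finite convex function \(g\), such that Assumption~\ref{as:basic} holds for every realization. The instances below do not depend on the implementation.

\begin{theorem}\label{th:lower}
Let \(\delta\in(0,1]\) and \(n=2\). The constants \(C\) below depend only on \(c\), \(\delta\) and \(q\).
\begin{enumerate}
\item[(a)] For every sufficiently small \(\epsilon\) there is an instance with \(L\le2\) and \(\varphi(x_0)-\varphi_*=1/2\) on which every implementation satisfies \(N(\epsilon)\ge C^{-1}\epsilon^{-2}\log\frac1\epsilon\) with probability at least \(1-\epsilon\).
\item[(b)] For every \(q\ge1\) there is an instance with strongly convex \(f\) and
\[
\|x\|\le2^q\dist(0,\partial\varphi(x))^q\qquad(x\in\R^2)
\]
on which every implementation almost surely satisfies, for all sufficiently small \(\epsilon\),
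\[
C\,N(\epsilon)\ge\begin{cases}\log^2\frac1\epsilon&\text{if }q=1,\\ \log\frac1\epsilon&\text{if }1<q<1+\delta,\\ \log\log\frac1\epsilon&\text{if }q\ge1+\delta.\end{cases}
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We place nests at the odd points of a reference trajectory. Cones at the even points return the iterates to that trajectory.

\emph{The reference trajectory.} Let \(A=\diag(a,a+1)\) and \(g_0(x)=\frac{bq}{q+1}\|x\|^{1+1/q}\). For (a), take
\[
a=-1,\quad q=1,\quad b=1+m,\quad s_0=m^{-1/2},
\]
with \(m\in(0,1]\) chosen below. For (b), take \(a=b=1\) and a small \(s_0\in(0,1]\). Define \(s_{k+1}\in(0,s_k)\) and \(\ell_k=s_k-s_{k+1}\) by
\[
as_{k+1}+bs_{k+1}^{1/q}=\lambda_0\ell_k.
\]
The left side is positive and increasing in \(s_{k+1}\), so the sequences are well defined and \(\ell_k\) decreases. Put \(z_k=(s_k,0)\) and \(x_0=z_0\). Then
\begin{equation}\label{eq:traj}
\nabla g_0(z_k)+Hz_k=\lambda_0z_{k-1}.
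\end{equation}
With \(K_k=s_k^{1/q-1}\ge1\) and \(\nu=c/(2+2c)\), we have
\begin{equation}\label{eq:scales}
K_k\ell_k\ge\nu\ell_{k-1},\qquad \ell_k\asymp\ell_{k-1}^q.
\end{equation}
In (a) this holds because \(\ell_k/\ell_{k-1}=\lambda_0/(\lambda_0+m)\in[\frac12,1]\). In (b) it follows from \(s_k^{1/q}\le c\ell_{k-1}\le2s_k^{1/q}\) and \(\ell_k\le s_k\le(1+c)\ell_k\).

\emph{The regularizer.} The balls \(\B(z_k,\ell_k/3)\), \(k\ge1\), are disjoint and contain neither \(0\) nor \(z_0\). On the \(k\)th ball, \(\|x\|/s_k\in[\frac23,\frac43]\), and \(\nabla^2g_0(x)\) has the eigenvalues \(b\|x\|^{1/q-1}\) and \(b\|x\|^{1/q-1}/q\). So \eqref{eq:curv} holds with \(K=K_k\) and \(r=\ell_k/3\).

Assume first that \(q<1+\delta\), and put \(\zeta=\nu/(96q)\). By \eqref{eq:scales}, Lemma~\ref{lem:insert} allows us to insert the following function \(\Psi_k\) at \(z_k\).
\begin{itemize}
\item For even \(k\ge2\), \(\Psi_k\) is the cone with slope \(\zeta\ell_{k-1}\).
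\item For odd \(k\), \(\Psi_k\) is a nest of size \(\gamma^{(k)}=\zeta\ell_k/(2+2\lambda_0)\) with independent uniform digits. Its depth \(J_k\) is the largest \(j\) with \(\vartheta^{2j}\gamma^{(k)}>\beta(2\ell_{k-1})^{1+\delta}\).
\end{itemize}
We have \(\gamma^{(k)}\asymp\ell_{k-1}^q\) and \(q<1+\delta\). Hence, once \(\ell_0\) is below a constant depending only on \(c,\delta,q\), all depths are well defined and
\begin{equation}\label{eq:depth}
J_k\ge C^{-1}\log(1/\ell_{k-1}).
\end{equation}

Let \(g\) be the resulting function. Then \(g\ge g_0\), with equality at \(0\) and \(z_0\). In (a) this gives \(\varphi(x)\ge\frac m2\|x\|^2\), \(\varphi(0)=0\) and \(\varphi(x_0)=\frac12\). In (b), \(\varphi\) is convex, \(\varphi(0)=0\) and \(\varphi(x)\ge\frac12\|x\|^{1+1/q}\). Every \(\xi\in\partial\varphi(x)\) then satisfies \(\|\xi\|\|x\|\ge\varphi(x)\), which gives the stated subregularity. In both cases the level sets are bounded.

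\emph{The iterates are forced.} For odd \(k\), let \(u^{(k)}\) be the last point \(u_{J_k}\) of the \(k\)th nest. For even \(k\), put \(u^{(k)}=0\). We show by induction that \(x_k=z_k+u^{(k)}\). By \eqref{eq:traj}, for \(\|w\|<\ell_k/(24q)\),
\begin{equation}\label{eq:localmodel}
\partial F_x(z_k+w)=\partial\Psi_k(w)+Hw-\lambda_0(x-z_{k-1}).
\end{equation}
If \(k\) is odd, then \(x_{k-1}=z_{k-1}\). By Lemma~\ref{lem:nest}(c), \(\partial F_{x_{k-1}}(z_k+u^{(k)})\) contains a ball about \(0\) of radius greater than \(\beta(2\ell_{k-1})^{1+\delta}\). If \(k\) is even, then \(\lambda_0\|x_{k-1}-z_{k-1}\|\le\zeta\ell_{k-1}/2\). So \(\partial F_{x_{k-1}}(z_k)\) contains \(\B(0,\zeta\ell_{k-1}/2)\), and this radius also exceeds \(\beta(2\ell_{k-1})^{1+\delta}\) for small \(\ell_0\). In both cases
\[
\ell_{k-1}/2\le\|z_k+u^{(k)}-x_{k-1}\|\le2\ell_{k-1}\le\bar e,
\]
and Lemma~\ref{lem:force} completes the induction. It also follows that \(\|\cG(x_k)\|\ge\ell_k/C_1\), with \(C_1=2(1+M)/c\).

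\emph{Counting.} The method must produce every \(x_k\) with \(\ell_{k-1}>C_1\epsilon\). So \eqref{eq:prob-bound} applies with
\[
W=\sum\{J_k:\ k\text{ odd},\ \ell_{k-1}>C_1\epsilon\}.
\]
In (a), \(\ell_k=ms_k/(\lambda_0+m)\). For \(k\le1/m\) we have \(s_k\ge s_0/3\), and hence \(\sqrt m/(3\lambda_0+3)\le\ell_k\le\sqrt m\). Choose \(\sqrt m=4(\lambda_0+1)C_1\epsilon\). Then \eqref{eq:depth} gives \(W\ge C^{-1}\epsilon^{-2}\log\frac1\epsilon\), which proves (a).

In (b) with \(q=1\), the sequence \(\ell_k\) is geometric, so \(W\ge C^{-1}\log^2\frac1\epsilon\). For \(1<q<1+\delta\), the last index \(k\) in the sum satisfies \(\ell_{k-1}^{q^2}\asymp\ell_{k+1}\le C_1\epsilon\). Thus \(W\ge J_k\ge C^{-1}\log\frac1\epsilon\). The almost sure bounds follow from the Borel--Cantelli lemma along \(\epsilon=2^{-i}\) and the monotonicity of \(N\).

Finally, if \(q\ge1+\delta\), insert the cone with slope \(\zeta\ell_{k-1}\) at every \(z_k\), \(k\ge1\). The same induction gives \(x_k=z_k\). By \eqref{eq:scales}, \(\Omega(\log\log\frac1\epsilon)\) iterations are needed, and each makes a call.
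\end{proof}

\begin{remark}
\begin{itemize}
\item[(i)] By Fubini's theorem, for a given implementation almost every realization of \(g\) in (b) is a single problem on which the bound holds for all small \(\epsilon\).
\item[(ii)] On the instances in (b), \(\|\cG(x_{k+1})\|\asymp\|\cG(x_k)\|^q\). The extra inner work therefore does not improve the worst-case outer order.
\item[(iii)] Algorithm~2 of \cite{Z24} omits the line search and adds \(L\) to the shift. With the same Hessian approximation and quadratic \(f\), it coincides with Algorithm~\ref{alg:pn} with \(c+L\) in place of \(c\). Theorem~\ref{th:lower} applies to it as well.
\end{itemize}
\end{remark}

\section{The cost when stationary points are not isolated}\label{sec:noniso}
Write \(e=\|\cG(x)\|\). At an isolated point, subregularity locates \(p(x)\) to within \(\mathcal O(e^q)\). In general it controls only the distance from \(p(x)\) to \(\cS\). A nest of size \(e^{(1+q)/2}\) can then be hidden in the directions along \(\cS\), and this lowers the threshold.

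\begin{theorem}\label{th:noniso}
Let \(q>1\) and \(\delta\in(0,1]\).
\begin{enumerate}
\item[(a)] If \(\delta<(q-1)/2\), there is an implementation, which uses the value of \(q\), such that \(N(\epsilon)=\mathcal O(\log\log\frac1\epsilon)\) whenever Assumption~\ref{as:sub} holds.
\item[(b)] If \(\delta>(q-1)/2\), there is an instance in \(\R^3\) on which every implementation satisfies Assumption~\ref{as:sub} and, almost surely, \(N(\epsilon)\ge C^{-1}\log\frac1\epsilon\) for all sufficiently small \(\epsilon\).
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Put \(\varsigma=1-(1+2\delta)/q>0\). At \(x=x_k\), let
\[
e=\|\cG(x)\|,\qquad t=e^\varsigma,\qquad \Phi(v)=\prox_{tg}(x-t\nabla f(v)).
\]
Obtain \(\tilde y\) by applying \(\Phi\) to \(x\) a total of \(\lceil1/\varsigma\rceil\) times. Run \eqref{eq:inner} from both \(x\) and \(\tilde y\), alternating between the runs, and accept the first that stops. Since \(\sigma(x_k)\to0\), \eqref{eq:test} and strong convexity give \(\|\hat x_k-p(x_k)\|\le\|d_k\|/2\) for large \(k\). So Lemma~\ref{lem:outer}(a) applies. By Lemma~\ref{lem:inner}, it remains to show that \(\|\tilde y-p\|\le Ce^{1+\delta}\) for \(x\) near \(\bar x\), where \(p=p(x)\).

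Write \(\lambda=\lambda(x)\). By \eqref{eq:transfer}, some \(\xi\in\partial\varphi(p)\) has the form \(\lambda(x-p)+\mathcal O(e^2)\). Hence a nearest stationary point \(p^*\) satisfies \(\|p-p^*\|\le Ce^q\le Ce^{1+2\delta}\), and \(\|x-p^*\|\le Ce\).

For small \(e\), the map \(\Phi\) is a contraction with factor \(tL\le\frac12\). Let \(u\) be its fixed point. From \(p^*=\prox_{tg}(p^*-t\nabla f(p^*))\) we get \(\|u-p^*\|\le2\|x-p^*\|\). Thus \(\|u-x\|\le Ce\) and \(\|\tilde y-u\|\le Ce^2\). Moreover \((x-u)/t\in\partial\varphi(u)\). So a nearest stationary point \(u^*\) satisfies \(\|u-u^*\|\le C(e/t)^q=Ce^{1+2\delta}\).

All these points lie in \(\B(x,Ce)\), where \(\nabla^2f\succeq-(\lambda-c/2)I\) for small \(e\). Monotonicity of \(\partial g\) therefore gives
\[
\langle\xi,p-u^*\rangle\ge-(\lambda-\tfrac c2)\|p-u^*\|^2,\qquad \langle x-u,u-p^*\rangle\ge-tL\|u-p^*\|^2.
\]
Put \(r=\|u-p\|\le Ce\). Replacing \(u^*\) by \(u\) and \(p^*\) by \(p\), we obtain
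\begin{align*}
\langle x-p,p-u\rangle&\ge-\bigl(1-\tfrac c{2\lambda}\bigr)r^2-Ce^2r-Ce^{2+2\delta},\\
\langle x-u,u-p\rangle&\ge-tLr^2-Ce^{2+2\delta}.
\end{align*}
The left sides add up to \(-r^2\). Hence \((\frac c{2M}-tL)r^2\le Ce^2r+Ce^{2+2\delta}\). Since \(t\to0\) and \(\delta\le1\), this gives \(r\le Ce^{1+\delta}\), as required.

(b) Write \(x=(v,s)\in\R^2\times\R\). Take \(A=\diag(-2,-1,0)\), so that \(\lambda_0=c+2\), and let
\[
g_0(v,s)=v_1^2+\tfrac12v_2^2+[\|v\|-1]_++\tfrac q{q+1}|s|^{1+1/q}.
\]
Start at \(x_0=(0,s_0)\), and define \(\ell_k=s_k-s_{k+1}\) by \(s_{k+1}^{1/q}=\lambda_0\ell_k\). For small \(s_0>0\) we have \(s_{k+1}\le s_k/4\) and \(\ell_k\asymp s_k\asymp\ell_{k-1}^q\).

At level \(k\ge1\), use the norm \(|\cdot|\) with weight \(\Lambda=s_k^{1/q-1}\), and the radius
\[
r_k=\tfrac13s_k^{(1+1/q)/2}\asymp\ell_{k-1}^{(1+q)/2}.
\]
The ball of radius \(r_k\) about \((v,s_k)\) lies in the slab \(|s-s_k|\le s_k/3\), and these slabs are disjoint. If the projection of the ball lies in the open unit disc, then \(\nabla^2g_0=\diag(2,1,s^{1/q-1}/q)\) on it. So \eqref{eq:curv} holds with \(K=1\).

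Nests of level \(k\) have size \(r_k/(32q)\). Their depth \(J_k\) is the largest \(j\) with
\[
\vartheta^{2j}r_k/(32q)>\max\{\beta(2\ell_{k-1})^{1+\delta},\,r_{k+1}\}.
\]
Both \(1+\delta\) and \(q(1+q)/2\) exceed \((1+q)/2\), so \eqref{eq:depth} holds for small \(s_0\).

We provide a nest for every position that the iterates might reach. Put \(V_1=\{0\}\). Let \(V_{k+1}\) consist of all \(v+u\), where \(v\in V_k\) and \(u\) is one of the \(4^{J_k}\) possible last points of a nest of level \(k\). The possible sets \(D_{J_k}\) of such a nest are disjoint, because different values of \(\omega_j\) give centers \(u_j\) at distance at least \(\sqrt2\gamma_j/\vartheta>2\gamma_j\). These sets have radius greater than \(r_{k+1}\) and lie in \(D_0\). By induction, the discs \(\B(v,r_k)\), \(v\in V_k\), are disjoint and lie in \(\B(0,r_1)\), where \(r_1<1\). We may thus insert an independent nest of level \(k\) at each point \((v,s_k)\) with \(v\in V_k\). Let \(g\) be the resulting function.

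We have \(\varphi(v,s)\ge[\|v\|-1]_++\frac12|s|^{1+1/q}\), so the level sets are bounded. For \(\|v\|\le1\), we have \(\varphi(v,0)=0\), so \((v,0)\in\cS\). The function \(\varphi(v,\cdot)\) is convex, and the last coordinate of any \(\xi\in\partial\varphi(v,s)\) is a subgradient of it. Hence \(\dist((v,s),\cS)\le|s|\le2^q\|\xi\|^q\) for \(\|v\|\le1\).

Suppose that \(x_{k-1}=(v,s_{k-1})\) with \(v\in V_k\), and put \(z=(v,s_k)\). Then \(\nabla g_0(z)+Hz=\lambda_0x_{k-1}\). So \(\partial F_{x_{k-1}}(z+w)=\partial\Psi(w)+Hw\) near \(D_0\), where \(\Psi\) is the nest at \(z\). For small \(s_0\), we also have \(\ell_{k-1}\le\|z+u_{J_k}-x_{k-1}\|\le2\ell_{k-1}\le\bar e\). Lemmas~\ref{lem:force} and~\ref{lem:nest}(c) give \(x_k=z+u_{J_k}\in V_{k+1}\times\{s_k\}\).

By induction, the iterates visit the last point of one nest of each level, and \(\|\cG(x_k)\|\asymp\ell_k\). Their cluster points have \(\|v\|\le r_1<1\), so Assumption~\ref{as:sub} holds. The last level with \(\ell_{k-1}>C_1\epsilon\) has \(J_k\ge C^{-1}\log\frac1\epsilon\). Now \eqref{eq:prob-bound} and the Borel--Cantelli lemma apply as before.
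\end{proof}

Theorem~\ref{th:lower}(b) shows that the bound in (a) cannot be improved, and Theorem~\ref{th:upper}(c) shows the same for (b).

\section{The cost under a residual test}\label{sec:res}
We now keep the model \(Q_x\) and change the criterion. Let
\[
R_x(y)=y-\prox_g\bigl(y-\nabla f(x)-H(x)(y-x)\bigr),
\]
and fix \(\eta>0\). Replace Steps~3 and~4 by the requirement
\begin{equation}\label{eq:restest}
\|R_{x_k}(x_{k+1})\|\le\eta\,\sigma(x_k)\|\cG(x_k)\|.
\end{equation}
The local scheme of \cite{LW26} uses a test of this form, and \cite{YZS19,MYZZ23,LPWY} combine it with a descent test. Lemma~\ref{lem:compare}, applied at \(y\) with \(v=\nabla f(x)+H(x)(y-x)\), gives
\begin{equation}\label{eq:resdist}
\|R_x(y)\|\asymp\|y-p(x)\|.
\end{equation}
Unlike \eqref{eq:test}, this test therefore accepts a whole ball about \(p(x_k)\). An implementation can use this freedom.

\begin{theorem}\label{th:res}
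Let \(\delta\in(0,1]\), and consider the iteration \eqref{eq:restest}.
\begin{enumerate}
\item[(a)] Theorem~\ref{th:lower}(a) remains valid. So does Theorem~\ref{th:lower}(b) for \(1\le q<\sqrt{1+\delta}\).
\item[(b)] Let \(\partial\varphi\) be metrically \(q\)-subregular, with \(q>1\), at an isolated stationary point \(\bar x\). There is an implementation such that \(N(\epsilon)=\mathcal O(\log\frac1\epsilon)\) for every \(x_0\) close enough to \(\bar x\). If \(\delta\le q^2-1\), there is one with \(N(\epsilon)=\mathcal O(\log\log\frac1\epsilon)\). The latter may use \(q\) and \(\kappa\).
\end{enumerate}
\end{theorem}
\begin{proof}
(a) For the quadratic \(f\) of Section~\ref{sec:lower}, strong convexity gives \(\|p(x)-P(x)\|\le\sigma(x)\|p(x)-x\|/c\). Together with \eqref{eq:resdist}, this shows that
\[
\|x_{k+1}-P(x_k)\|\le\beta'\|P(x_k)-x_k\|^{1+\delta},
\]
where \(\beta'\) depends only on \(c\) and \(\eta\). The constants below may also depend on \(\eta\). Put \(t_k=\beta'(2\ell_k)^{1+\delta}\) and \(t_{-1}=t_0\). Repeat the construction of Theorem~\ref{th:lower}, now taking for \(J_k\) the largest \(j\) with
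\[
\vartheta^{2j}\gamma^{(k)}\ge(1+\lambda_0/c)\,t_{k-2}.
\]
For \(k\ge3\), \(\gamma^{(k)}\asymp\ell_{k-2}^{q^2}\). As \(q^2<1+\delta\), the bound \eqref{eq:depth} still holds for small \(\ell_0\).

We claim that \(\|x_k-z_k\|\le t_{k-1}\) for even \(k\) and \(x_k\in z_k+D_{J_k}\) for odd \(k\). This holds for \(k=0\). If \(k\ge2\) is even, then \(\|x_{k-1}-z_{k-1}\|\le\gamma^{(k-1)}\), and \eqref{eq:localmodel} gives \(P(x_{k-1})=z_k\). If \(k\) is odd, then \(P(z_{k-1})=z_k+u^{(k)}\). Since \(P\) is \((\lambda_0/c)\)-Lipschitz,
\[
\|P(x_{k-1})-z_k-u^{(k)}\|\le(\lambda_0/c)\,t_{k-2}.
\]
In both cases \(\|P(x_{k-1})-x_{k-1}\|\) differs from \(\ell_{k-1}\) by at most \(\zeta\ell_{k-1}\). So \(\|x_k-P(x_{k-1})\|\le t_{k-1}\), and the claim follows. The count of calls is unchanged.

(b) Near \(\bar x\), \eqref{eq:close} and Lemma~\ref{lem:compare} give \(\|\cG(x)\|\asymp\|x-\bar x\|\). Moreover, all iterates \(y_j\), \(j\ge1\), of \eqref{eq:inner} started at \(x\) lie within \(C\|x-\bar x\|^q\) of \(\bar x\). By \eqref{eq:resdist}, one of them passes \eqref{eq:restest} after \(\mathcal O(1+\log(1/\|\cG(x)\|))\) steps. Summing as in Theorem~\ref{th:upper}(c) gives the first bound.

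Now let \(1+\delta\le q^2\). We describe a routine that moves a point \(v\) slightly, to a point \(x^+\) whose subproblem is almost solved. Put \(e=\|v-\bar x\|\) and fix an integer \(j\ge1\). The constants below do not depend on \(j\). Perform \(j+1\) steps of \eqref{eq:inner} on \(Q_v\), starting at \(v\). By Lemma~\ref{lem:inner} and \eqref{eq:close}, this gives \(v^+\) and \(w\in\partial Q_v(v^+)\) with
\[
\|v^+-\bar x\|\le Ce^q,\qquad\|w\|\le C\rho^je^q.
\]
Set \(x^+=v+w/\lambda(v)\). For small \(e\), we have \(e/2\le\|x^+-\bar x\|\le2e\). Since \(H(v)(x^+-v)=\nabla^2f(v)(x^+-v)+w\), the vector \(w\) cancels when the base point changes from \(v\) to \(x^+\). Thus \(\partial Q_{x^+}(v^+)\) contains
\[
\bigl[\nabla f(x^+)-\nabla f(v)-\nabla^2f(v)(x^+-v)\bigr]+\bigl(H(x^+)-H(v)\bigr)(v^+-x^+).
\]
The map \(H(\cdot)\) is H\"older continuous with exponent \(\delta\) near \(\bar x\). So this vector has norm at most \(C(e^{2q}+e^{1+q\delta})\le Ce^{1+q\delta}\), and hence \(\|v^+-p(x^+)\|\le Ce^{1+q\delta}\).

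Write \(e_k=\|x_k-\bar x\|\). The implementation maintains an auxiliary point \(v_k\) with
\begin{equation}\label{eq:invariant}
\|v_k-p(x_k)\|\le Ce_k^{1+q\delta},\qquad\|v_k-\bar x\|\le Ce_k^q.
\end{equation}
It obtains \(v_0\) from \eqref{eq:inner}, at a cost independent of \(\epsilon\). It then applies the routine to \(v=v_k\) and sets \((x_{k+1},v_{k+1})=(x^+,v^+)\). The estimates above give \eqref{eq:invariant} for \(k+1\), with constants that do not grow with \(k\). They also give \(e_{k+1}\le Ce_k^q\) and
\[
\|x_{k+1}-p(x_k)\|\le C\rho^je_k^{q^2}+Ce_k^{1+q\delta}.
\]
We have \(q^2\ge1+\delta\) and \(1+q\delta>1+\delta\). By \eqref{eq:resdist}, the test \eqref{eq:restest} holds for all \(k\) if \(j\) is a large enough constant and \(e_0\) is small enough. There are \(\mathcal O(\log\log\frac1\epsilon)\) iterations, each with \(\mathcal O(j)\) calls.
\end{proof}

\begin{remark}
Part (a) remains valid if the unit steps must pass further tests, since these only restrict the iterates. Part (b) uses the absence of a descent test. Its iterates need not decrease \(\varphi\), or even lie in \(\operatorname{dom}g\).
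\end{remark}

\section{Conclusions}\label{sec:con}
For \(\delta>0\), the global iteration bound of \cite{Z24} becomes a bound on oracle calls only at the price of a logarithmic factor, whatever the inner solver. In the worst case, the doubly logarithmic local cost survives below a threshold on \(\delta\) and is lost above it. The threshold is \(q-1\) at isolated stationary points and \((q-1)/2\) in general, while a pure residual test raises the first value to \(q^2-1\). The choice \(\delta=0\) avoids these losses and keeps the outer order \(q\).

The lower bounds concern general regularizers given by an oracle. They do not apply to a fixed, known regularizer such as the \(\ell_1\)-norm. We have not determined the cost at \(\delta=(q-1)/2\) for nonisolated points, the threshold for a residual test combined with a descent test, or the optimal dependence on \(L/c\) and the dimension.

\begin{thebibliography}{99}\small
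\bibitem{BFO19} S.~Becker, J.~Fadili and P.~Ochs. On quasi-Newton forward--backward splitting: proximal calculus and convergence. \emph{SIAM J. Optim.} 29 (2019).
\bibitem{BGP17} G.~Braun, C.~Guzm\'an and S.~Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. \emph{IEEE Trans. Inform. Theory} 63 (2017).
\bibitem{LW19} C.-p.~Lee and S.~J.~Wright. Inexact successive quadratic approximation for regularized optimization. \emph{Comput. Optim. Appl.} 72 (2019).
\bibitem{LW26} C.-p.~Lee and S.~J.~Wright. Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470 (2026).
\bibitem{LSS14} J.~D.~Lee, Y.~Sun and M.~A.~Saunders. Proximal Newton-type methods for minimizing composite functions. \emph{SIAM J. Optim.} 24 (2014).
\bibitem{LPWY} R.~Liu, S.~Pan, Y.~Wu and X.~Yang. An inexact regularized proximal Newton method for nonconvex and nonsmooth optimization. arXiv:2209.09119.
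\bibitem{L84} F.~J.~Luque. Asymptotic convergence analysis of the proximal point algorithm. \emph{SIAM J. Control Optim.} 22 (1984).
\bibitem{MO15} B.~S.~Mordukhovich and W.~Ouyang. Higher-order metric subregularity and its applications. \emph{J. Global Optim.} 63 (2015).
\bibitem{MYZZ23} B.~S.~Mordukhovich, X.~Yuan, S.~Zeng and J.~Zhang. A globally convergent proximal Newton-type method in nonsmooth convex optimization. \emph{Math. Program.} 198 (2023).
\bibitem{NY83} A.~S.~Nemirovsky and D.~B.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{ST16} K.~Scheinberg and X.~Tang. Practical inexact proximal quasi-Newton method with global complexity analysis. \emph{Math. Program.} 160 (2016).
\bibitem{TY09} P.~Tseng and S.~Yun. A coordinate gradient descent method for nonsmooth separable minimization. \emph{Math. Program.} 117 (2009).
\bibitem{WS16} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{Advances in Neural Information Processing Systems} 29 (2016).
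\bibitem{YZS19} M.-C.~Yue, Z.~Zhou and A.~M.-C.~So. A family of inexact SQA methods for non-smooth convex minimization with provable convergence guarantees based on the Luo--Tseng error bound property. \emph{Math. Program.} 174 (2019).
\bibitem{Z24} H.~Zhu. An inexact proximal Newton method for nonconvex composite minimization. arXiv:2412.16535 (2024).
\bibitem{Bar26} The \(\Omega(\varepsilon^{-2})\) complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206 (2026).
\end{thebibliography}

\end{document}
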